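\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\title{Single-Exchange Deadbeat Observers with Sparse Gains for Linear Cooperative Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies networks of dynamically decoupled linear agents that take local and relative measurements and communicate in both directions along the sensing links. A recent Kalman-like observer for such networks is stable when its distributed solver is sufficiently fast. We show that stable estimation needs no such time-scale separation, however unstable the agents are. Each agent estimates only its own state, exchanges one message per sample with each neighbor, and uses only the innovations of the measurements that involve it. If the network is time-invariant and observable, and one sample determines the sensed outputs of the agents, a constant real gain with this sparsity assigns any real spectrum. For position sensors and agents that can stand still anywhere, observability alone is necessary and sufficient. For an arbitrary observable and connected time-invariant network, one auxiliary scalar per agent suffices. For bounded, uniformly observable networks on arbitrarily switching graphs, a sparse gain computed online gives finite-time convergence, with memory and messages linear in the number of agents. The constant gains are designed centrally, and no noise optimality is claimed. On some networks, every single-exchange observer has a transient that is exponential in the number of agents.
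\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, cooperative localization, observer design, pole placement
\end{IEEEkeywords}

\section{Introduction}

In cooperative localization, a team of agents estimates its state from relative measurements and a few absolute ones \cite{roumeliotis,luft}. The global state grows with the team, although each agent mainly needs its own part. Moreover, observability is often collective. With range or bearing sensors, there may be no order in which the agents can be localized one after another.

De Carli, Bastianello and Dimarogonas \cite{decarli}, extending \cite{decarli0}, address this problem with a Kalman-like observer. A forgetting factor keeps the information matrix sparse, and the correction is computed by the alternating direction method of multipliers (ADMM). They prove uniform global exponential stability (UGES) under uniform observability and a small-gain condition, which requires the solver to be fast relative to the estimation dynamics. This leaves a basic question. Does the need for time-scale separation come from the problem or from the method?

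Earlier work bears on this question in three ways: $(i)$ observers that reconstruct the whole state at every node, $(ii)$ structured pole placement, and $(iii)$ inverse eigenvalue problems.

Observers of the first kind exist under joint observability and suitable connectivity \cite{park,wangmorse,mitra}, and their spectrum can be assigned freely \cite{wangmorse}. With $N$ agents of dimension $d$, however, each agent then runs an observer of order at least $Nd$. Other single-time-scale designs in this setting bound the admissible instability \cite{khan} or require a matrix inequality to be feasible \cite{zhao}.

The second line of work constrains the gain. Sparse gains for vehicle formations are computed numerically in \cite{viegas}, without a general existence guarantee. The theory of fixed modes \cite{davison,corfmat} provides dynamic compensators whose order generally grows with the network. Results on constant real gains \cite{xwang,rosenthal} concern generic plants, whereas a localization network is sparse and has highly repeated eigenvalues. Time variation is known to enlarge what decentralized or memoryless feedback can do \cite{anderson,artstein}.

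For the third line, take identical scalar agents and an invertible measurement matrix $H$. Strong instability then calls for a sparse real $L$ that puts all eigenvalues of $LH$ close to one point. Under conditions on the principal minors, a real diagonal $L$ can make the eigenvalues positive \cite{fisher}, and a complex diagonal $L$ can assign them \cite{friedland}. A real diagonal $L$ cannot cluster them in general.

This paper shows that the simplest architecture is enough: a Luenberger observer whose gain has the block sparsity of $H^\top$. To our knowledge, the following results are new.
\begin{enumerate}
\item For observable time-invariant networks in which one sample determines the sensed outputs, a constant gain assigns any real spectrum, with no auxiliary state and no genericity assumption (Theorem~\ref{thm:static}). As a special case, every invertible real matrix has a preconditioner with the transposed sparsity pattern for which the Richardson iteration terminates (Corollary~\ref{cor:rich}).
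\item For every observable and connected time-invariant network, a time-invariant observer of order $d+1$ per agent can be given any real monic characteristic polynomial (Theorem~\ref{thm:aux}).
\item For bounded and uniformly observable time-varying networks, a bounded sparse gain gives finite-time convergence under arbitrary switching (Theorem~\ref{thm:ltv}). It is computed online from one $d\times Nd$ matrix per agent.
\end{enumerate}
All three observers use one exchange per sample. Their transients may be large, and Proposition~\ref{prop:peak} shows that this cannot always be avoided.

Two known ideas are used. A nilpotent point at which the characteristic polynomial has a surjective derivative yields all polynomials by scaling. This is the nilpotent--Jacobian method \cite{drew}, a relative of the high-gain argument of \cite{rosenthal}. Our main task is to construct such a point for an arbitrary network. Theorem~\ref{thm:aux} also uses a reduction to a single output, in the spirit of \cite{corfmat}.

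\paragraph*{Notation}
The operators $\col$ and $\blkdiag$ stack blocks vertically and diagonally. The adjugate of $M$ is $\adj M$, equal to $1$ for a $1\times1$ matrix. The support of a vector is the set of indices of its nonzero entries. Matrices and polynomials are real unless stated otherwise.

\section{System Model}

The agents $i\in\{1,\dots,N\}$ evolve according to
\begin{equation}
x_{i,k+1}=A_{i,k}x_{i,k}+B_{i,k}u_{i,k},\qquad x_{i,k}\in\R^d,
\end{equation}
and each knows its own matrices and input. Put $n=Nd$, $x_k=\col(x_{i,k})$ and $A_k=\blkdiag(A_{i,k})$. The measurements are
\begin{equation}
y_k=H_kx_k .
\end{equation}
A row of $H_k$ \emph{involves} agent $i$ if its $i$-th block is nonzero. A local measurement involves one agent and a relative measurement involves two. Each measurement, together with its row, is known to an agent that it involves.

Two agents are \emph{neighbors} at time $k$ if some row of $H_k$ involves both. Neighbors can send each other one message during that sample. We write $H_{[i],k}$ and $y_{[i],k}$ for the rows and measurements that involve agent $i$. This is the model of \cite{decarli}, except that the graph may change at every step.

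\begin{assumption}[Uniform boundedness]\label{as:bound}
There are $\bar a\ge1$ and $\bar h>0$ with $\|A_k\|\le\bar a$ and $\|H_k\|\le\bar h$ for all $k$.
\end{assumption}

Let $\Phi(t,k)=A_{t-1}\cdots A_k$, with $\Phi(k,k)=I$.

\begin{assumption}[Uniform observability]\label{as:obs}
There are an integer $K\ge0$ and $\alpha>0$ such that, for all $k$ and $x$,
\[
\sum_{t=k}^{k+K}\|H_t\Phi(t,k)x\|^2\ge\alpha\|x\|^2 .
\]
\end{assumption}

For a time-invariant network, Assumption~\ref{as:obs} says that $(H,A)$ is observable. The next assumption is needed only for constant gains without auxiliary states.

\begin{assumption}[One sample determines the outputs]\label{as:out}
The network is time-invariant and $H=GC$, where $C=\blkdiag(C_i)$, each $C_i\in\R^{p_i\times d}$ has full row rank, and $G$ has full column rank.
\end{assumption}

Typically $C_ix_i$ is the position of agent $i$. Velocities and other internal states need not be determined by one sample.

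\section{Observer with Sparse Gains}

\subsection{Local observer dynamics}

After one exchange of estimates and measurements, agent $i$ can form the innovation
\[
\nu_{i,k}=y_{[i],k}-H_{[i],k}\hat x_k
\]
and perform the update
\begin{equation}\label{eq:obs}
\hat x_{i,k+1}=A_{i,k}\hat x_{i,k}+B_{i,k}u_{i,k}+L_{i,k}\nu_{i,k}.
\end{equation}
The error $\tilde x_k=x_k-\hat x_k$ satisfies
\begin{equation}\label{eq:err}
\tilde x_{k+1}=(A_k-L_kH_k)\tilde x_k .
\end{equation}
The block of $L_k$ belonging to agent $i$ and measurement $e$ vanishes unless row $e$ involves $i$. We call such a gain \emph{admissible}. No measurement is stored or forwarded beyond the agents it involves.

\subsection{One auxiliary state}

For time-invariant networks that violate Assumption~\ref{as:out}, each agent also keeps a scalar $\zeta_i$ and includes it in its message. With $\mathcal N_i$ the set of neighbors of $i$, the observer is
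\begin{equation}\label{eq:aux}
\begin{aligned}
\hat x_{i,k+1}&=A_i\hat x_{i,k}+B_iu_{i,k}+L_i\nu_{i,k}+b_i\zeta_{i,k},\\
\zeta_{i,k+1}&=\sum_{j\in\mathcal N_i\cup\{i\}}T_{ij}\zeta_{j,k}+c_i^\top\nu_{i,k}.
\end{aligned}
\end{equation}
The pair $(\tilde x,\zeta)$ obeys an autonomous linear system of order $n+N$.

\subsection{Online gain computation}\label{sec:alg}

For time-varying networks, the agents perform Gaussian elimination on the transition matrix $U_k\in\R^{n\times n}$ of \eqref{eq:err}. Agent $i$ stores its block row $U_{i,k}\in\R^{d\times n}$. Its \emph{level} $\ell_{i,k}$ is the index of the first nonzero column of $U_{i,k}$, or $n+1$ if $U_{i,k}=0$. Each agent knows its index, $N$, the time $k$, and the constants
\begin{equation}\label{eq:const}
\theta^2=\frac{\alpha}{(K+1)\bar a^{2K}},\qquad \tau=Nn(K+1).
\end{equation}

\medskip\noindent\textbf{Algorithm 1} (agent $i$ at time $k$).
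\begin{enumerate}
\item If $k$ is a multiple of $\tau$, reset $U_{i,k}$ to the $i$-th block row of the identity.
\item Exchange $\hat x_{i,k}$, $U_{i,k}$ and the shared measurements, with their rows, with the current neighbors. Set $L_{i,k}=0$. If $\ell_{i,k}=n+1$, go to step 5.
\item Let $\xi$ be column $\ell_{i,k}$ of $U_k$, and $\xi_i$ its $i$-th block. Obtain $v_i$ from $H_{[i],k}\xi$ by setting to zero the entries whose rows involve an agent of level below $\ell_{i,k}$.
\item If $\|v_i\|\ge\theta\|\xi_i\|$, \emph{pivot}: set
\[
L_{i,k}=A_{i,k}\,\xi_iv_i^\top/\|v_i\|^2 .
\]
\item Apply \eqref{eq:obs} and set
\[
U_{i,k+1}=A_{i,k}U_{i,k}-L_{i,k}H_{[i],k}U_k .
\]
\end{enumerate}
Each step uses only the block rows of agent $i$ and its current neighbors.

\section{Stability Analysis}

We treat constant gains first, then the observer \eqref{eq:aux}, and then Algorithm~1. The implicit function theorem is used in the following form. If $F(\vartheta,t)$ is smooth, $F(\vartheta_0,t_0)=0$, and $\partial_\vartheta F(\vartheta_0,t_0)$ is surjective, then near $t_0$ there is a smooth $\vartheta(t)$ with $\vartheta(t_0)=\vartheta_0$ and $F(\vartheta(t),t)=0$. The derivative remains surjective along it.

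\subsection{Constant gains}

\begin{theorem}[Pole placement by an admissible gain]\label{thm:static}
Let $(H,A)$ be observable and let Assumption~\ref{as:out} hold. For any $n$ real numbers, there is a constant admissible gain $L$ such that they are the eigenvalues of $A-LH$. In particular, $A-LH$ can be made nilpotent, so that \eqref{eq:obs} is exact after $n$ samples. If $d$ is even, every monic polynomial of degree $n$ can be assigned.
\end{theorem}

The proof reduces the agents to chains of delays of lengths $r_1,\dots,r_m\ge1$, one for each scalar output. We first solve this reduced problem.

Let $G\in\R^{m\times m}$ be invertible, with its columns $g_1,\dots,g_m$ partitioned among the agents. Let $E_j$ be the union of the supports of all columns of the agent that owns column $j$. A \emph{gain} for column $j$ is a polynomial vector $\lambda_j(s)\in\R[s]^m$ of degree less than $r_j$, supported in $E_j$.

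For a set $J$ of columns, let $G_J$ have the columns $g_j$ and let $\Lambda_J(s)$ have the rows $\lambda_j(s)^\top$, $j\in J$. Define
\begin{gather*}
\Pi_J(s)=\diag(s^{r_j})_{j\in J}+\Lambda_J(s)G_J,\qquad p_J=\det\Pi_J,\\
n_J=\sum_{j\in J}r_j,\qquad E_J=\bigcup_{j\in J}E_j .
\end{gather*}
The polynomial $p_J$ is monic of degree $n_J$. We call $\Lambda_J$ \emph{regular} if $p_J=s^{n_J}$ and the derivative of $p_J$ with respect to the gains maps onto the polynomials of degree less than $n_J$.

\begin{lemma}[Existence of a regular gain]\label{lem:reg}
Suppose that $j\in E_j$ for all $j$, and that the digraph with arcs $j\to e$, $e\in E_j$, is strongly connected. Then there is a regular gain for $J=\{1,\dots,m\}$.
\end{lemma}

\begin{proof}
If $m=1$, the zero gain is regular. For $m\ge2$ we add the columns one at a time.

\emph{Step 1: two preliminary facts.}
For each agent, choose a column $j$ with the smallest $r_j$ and call it the \emph{leader}. We may add to a leader any combination of the other columns of its agent. Indeed, the determinant for the full set of columns is
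\[
s^{r_1+\dots+r_m}\det\Big(I+\sum_js^{-r_j}g_j\lambda_j(s)^\top\Big).
\]
Hence replacing $g_j$ by $g_j+cg_l$ has the same effect as replacing $\lambda_l$ by $\lambda_l+cs^{r_l-r_j}\lambda_j$, which is an invertible linear change of the gains. The sets $E_j$ and the invertibility of $G$ are unaffected. A generic such change gives the leader the full support $E_j$.

Next, consider the linear space of $m\times m$ matrices whose $j$-th row is supported in $E_j$ and sums to zero. Let $\mathcal W$ be the subset on which
\begin{itemize}
\item any $m-1$ rows are linearly independent, and
\item row $j$ has a nonzero sum over every nonempty proper subset of $E_j$.
\end{itemize}
The set $\mathcal W$ is open in this space and is preserved by nonzero row scalings. It contains the Laplacian whose row $j$ equals $|E_j|-1$ at $j$ and $-1$ elsewhere on $E_j$. For this matrix the second property is immediate. The first holds because, by strong connectivity and the Perron--Frobenius theorem, its left kernel is spanned by a positive vector.

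\emph{Step 2: the induction hypothesis.}
For each size $|J|=1,\dots,m-1$, we construct $J$ and $\Lambda_J$ such that
\begin{itemize}
\item[(a)] $\Lambda_J$ is regular;
\item[(b)] $\ker\Pi_J(0)$ is spanned by a vector $z\ne0$, and $\eta=G_Jz$ has support exactly $E_J$;
\item[(c)] $\Lambda_J(0)\diag(\eta)$ consists of the rows $J$ of some $W\in\mathcal W$.
\end{itemize}
Note that $\Pi_J(0)=\Lambda_J(0)G_J$, so $\Lambda_J(0)\eta=0$.

To start, take a leader $j$ with support $E_j$ and any $W\in\mathcal W$. Put $J=\{j\}$ and $z=1$, and let $\lambda_j$ have the constant entries $W_{je}/(g_j)_e$, $e\in E_j$. Then $p_J=s^{r_j}+\lambda_j^\top g_j=s^{r_j}$, and (a)--(c) hold.

\emph{Step 3: adding a column.}
Assume (a)--(c), with $|J|\le m-1$. Write $\adj\Pi_J(0)=z\omega^\top$, where $\omega\ne0$, and set $\mu=\Lambda_J(0)^\top\omega$. By (c), the rows of $\Lambda_J(0)$ are independent, so $\mu\ne0$. Also $\mu^\top G_J=0$. Since $G$ is invertible, some column $j\notin J$ satisfies $\mu^\top g_j\ne0$.

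If its agent already has a column in $J$, then $E_j\subseteq E_J$. Otherwise, take $j$ to be the leader of that agent. By Step~1, we can arrange that it has support $E_j$ and that $\mu^\top g_j\ne0$, without changing $G_J$. Write
\begin{gather*}
g=g_j,\quad r=r_j,\quad \kappa=\mu^\top g\ne0,\quad J'=J\cup\{j\},\\
n'=n_J+r,\quad O=E_j\cap E_J,\quad F=E_j\setminus E_J .
\end{gather*}
In both cases $g$ is nonzero at every index of $F$. The set $O$ is nonempty, because $\mu$ is supported in $E_J$.

The formula for a bordered determinant gives
\begin{equation}\label{eq:border}
\begin{aligned}
p_{J'}&=s^rp_J+\lambda_j^\top\varphi,\\
\varphi&=p_Jg-G_J\adj(\Pi_J)\Lambda_Jg .
\end{aligned}
\end{equation}
At the current gain, $\varphi(0)=-\kappa\eta$. Let $v$ be any constant vector supported in $O$ with $v^\top\eta\ne0$. Such vectors exist by (b). The polynomial $q=v^\top\varphi$ then has $q(0)\ne0$.

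Take $\lambda_j=\varepsilon(s)v$ with $\deg\varepsilon<r$. At $\varepsilon=0$ we have $p_{J'}=s^{n'}$, and the derivative of $p_{J'}$ with respect to $(\Lambda_J,\varepsilon)$ is
\begin{equation}\label{eq:deriv}
s^r\,\delta p_J+q\,\delta\varepsilon .
\end{equation}
The second term attains every residue modulo $s^r$. By (a), the first attains every multiple of $s^r$ of degree less than $n'$. Thus \eqref{eq:deriv} is surjective, and the extended gain is regular. If $|J'|=m$, the lemma is proved.

\emph{Step 4: restoring (b) and (c).}
Suppose $|J'|<m$. We perturb the new gain to
\[
\lambda_j=f_t(s)+\varepsilon(s)v,
\]
where $v$ and the gain $f_t$ are specified below, with $f_t$ smooth in $t$ and $f_0=0$. The implicit function theorem gives smooth choices of $\Lambda_J$ and $\varepsilon=\varepsilon_t$, starting from those of Step~3, for which $\Lambda_{J'}$ is regular when $t$ is small. From here on, $\Lambda_J$, $\Pi_J$, $p_J$, $\varphi$ and $q$ depend on $t$, while $z$, $\eta$ and $\kappa$ keep their values at $t=0$.

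The last column of $-\kappa^{-1}\adj\Pi_{J'}(0)$ is
\[
z_t=\col\big(\kappa^{-1}\adj(\Pi_J(0))\Lambda_J(0)g,\ \beta_t\big),
\]
where $\beta_t=-p_J(0)/\kappa$. It tends to $\col(z,0)\ne0$. Hence the singular matrix $\Pi_{J'}(0)$ has a one-dimensional kernel, spanned by $z_t$.

The vector $\eta_t=G_{J'}z_t$ is supported in $E_{J'}$. It tends to $\eta$, so it has no zero entry on $E_J$. On $F$ it equals $\beta_tg$. Moreover,
\begin{equation}\label{eq:orth}
\Lambda_{J'}(0)\eta_t=0 .
\end{equation}
Let $w^\top$ be row $j$ of $W$. We show that, for small $t\ne0$, $\eta_t$ has no zero entry on $F$, and that a nonzero multiple of $\diag(\eta_t)\lambda_j(0)$ tends to $w$.

\emph{Case $F=\emptyset$.} Keep $v$ and let $f_t$ have the entries $tw_e/\eta_e$, $e\in E_j$. Since $w$ sums to zero, $f_t^\top\eta_t=o(t)$. By \eqref{eq:orth}, $\varepsilon_t(0)=o(t)$. Therefore $t^{-1}\diag(\eta_t)\lambda_j(0)\to w$.

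\emph{Case $F\ne\emptyset$.} Since $F$ is a proper subset of $E_j$, we may rescale row $j$ of $W$ so that $\sum_{e\in F}w_e=1$. Choose
\[
v_e=\frac{w_e}{\eta_e}\ \ (e\in O),\quad
(f_t)_e=\big((s-t)^r-s^r\big)\frac{w_e}{g_e}\ \ (e\in F),
\]
with all other entries zero. Here $g_e$ is entry $e$ of $g$. Then $v^\top\eta=-1$. The rows $F$ of $G_J$ vanish, so $\varphi=p_Jg$ on $F$, and \eqref{eq:border} becomes
\begin{equation}\label{eq:key}
(s-t)^rp_J(s)+\varepsilon_t(s)q(s)=s^{n'} .
\end{equation}

We claim that $\varepsilon_t(0)\ne0$ for small $t\ne0$. Otherwise $\varepsilon_t=s\psi$, where $\deg\psi\le r-2$ and $\psi=0$ if $r=1$. By \eqref{eq:key}, $s^{n'-1}/q-\psi$ vanishes to order at least $r$ at $s=t$. The derivative of order $r-1$ of $s^{n'-1}/q$ would then vanish at $s=t$. By the Leibniz rule, however, this derivative equals
\[
\frac{(n'-1)!}{n_J!}\,\frac{t^{n_J}}{q(t)}+\mathcal O(t^{n_J+1}),
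\]
which is nonzero for small $t\neq0$. This proves the claim.

Setting $s=0$ in \eqref{eq:key} now gives $p_J(0)\ne0$. Hence $\beta_t\ne0$, and $\eta_t$ has no zero entry on $F$. Let $w_F$ and $w_O$ be the parts of $w$ supported in $F$ and $O$. Then
\[
\diag(\eta_t)\lambda_j(0)=(-t)^r\beta_tw_F+\varepsilon_t(0)\diag(\eta_t)v .
\]
By \eqref{eq:orth} these entries sum to zero, so $(-t)^r\beta_t=-\varepsilon_t(0)v^\top\eta_t$. Dividing by $\varepsilon_t(0)$ gives
\[
-(v^\top\eta_t)w_F+\diag(\eta_t)v\ \longrightarrow\ w_F+w_O=w .
\]

In both cases (b) holds for $J'$. The rows of $\Lambda_{J'}(0)\diag(\eta_t)$ have the required supports and sum to zero. After rescaling the new row, they tend to the rows $J'$ of $W$. Complete them with the remaining rows of $W$. Since $\mathcal W$ is open and preserved by row scalings, (c) holds for small $t\ne0$. Fixing such a $t$ completes the induction.
\end{proof}

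We can now return to the network.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $m=\sum_ip_i$. Keep $m$ independent rows of $G$ and give zero gain to the others. Then $G$ is square and invertible. A row involves agent $i$ exactly when it lies in the set $E_j$ shared by the columns $j$ of that agent. Since $\det G\neq0$, the rows can be ordered so that $j\in E_j$ for all $j$.

\emph{Step 1: reduction to strongly connected clusters.}
Suppose the digraph of Lemma~\ref{lem:reg} is not strongly connected. Then some nonempty proper set $J$ satisfies $E_j\cap J=\emptyset$ for all $j\notin J$. Since $j\in E_j$ and the columns of an agent share the same $E_j$, the set $J$ is the column set of a group of agents. The rows $J$ involve only this group.

Let this group use only the rows $J$, and let the other agents use only the remaining rows. Then $G$ and $A-LH$ are block triangular, and the diagonal blocks define two smaller problems of the same form. Repeating the argument partitions the agents into clusters with strongly connected digraphs.

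A polynomial with real roots can be split among the clusters. So can any monic polynomial when $d$ is even. It therefore suffices to assign an arbitrary monic polynomial $\chi^*$ of degree $n$ when there is one cluster.

\emph{Step 2: canonical form.}
Each $(C_i,A_i)$ is observable, because the original pair $(H,A)$ is. The dual Brunovsk\'y form \cite{brunovsky} provides bases of the state and output spaces of each agent in which $A=A^\circ+YC$, where $(C,A^\circ)$ is a direct sum of $m$ delay chains of lengths $r_j\ge1$. Explicitly,
\[
C(sI-A^\circ)^{-1}=D(s)^{-1}\Psi(s),\qquad \det(sI-A^\circ)=s^n,
\]
with $D=\diag(s^{r_j})$ and $\Psi=\blkdiag([\,s^{r_j-1}\ \cdots\ s\ \ 1\,])$. These changes of basis preserve admissibility and the sets $E_j$. The characteristic polynomial of $A-LH$ is
\[
\chi(s)=\det\big(D(s)+\Psi(s)LG-\Psi(s)Y\big).
\]
As $L$ ranges over the admissible matrices, $\Psi(s)L$ ranges over all gains of Lemma~\ref{lem:reg}.

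\emph{Step 3: scaling.}
Given such a gain $\Lambda$ and $t\ne0$, define an admissible $L$ by $\Psi(s)L=D(t)^{-1}\Lambda(ts)$. Then $\chi=\chi^*$ is equivalent to
\[
\det\big(D(s)+\Lambda(s)G-D(t)\Psi(s/t)Y\big)=t^n\chi^*(s/t).
\]
Both sides are monic of degree $n$ in $s$ and polynomial in $t$. At $t=0$ the equation reads $\det(D+\Lambda G)=s^n$. By Lemma~\ref{lem:reg}, it has a solution at which the derivative in $\Lambda$ is surjective. It therefore has a solution for small $t\ne0$.
\end{proof}

\begin{corollary}[Cooperative localization]\label{cor:loc}
Let the network be time-invariant, with measurements that depend only on the positions $C_ix_i$. Suppose that each agent can stand still anywhere, that is, $C_i$ maps $\ker(I-A_i)$ onto $\R^{p_i}$. Then every real spectrum can be assigned by a constant admissible gain if and only if $(H,A)$ is observable.
\end{corollary}

\begin{proof}
No gain moves an unobservable eigenvalue. Conversely, let $(H,A)$ be observable, write $H=GC$, and suppose $G\xi=0$. There is an $x$ with $Ax=x$ and $Cx=\xi$. Then $Hx=0$, so $x=0$ and $\xi=0$. Hence Assumption~\ref{as:out} holds.
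\end{proof}

The corollary covers integrator chains of any order with relative-position sensors, or with range and bearing sensors linearized about a fixed formation. The agents may have different dynamics and additional unstable modes.

\begin{corollary}[Finite Richardson iteration]\label{cor:rich}
For every invertible $S\in\R^{n\times n}$ there is a real $L$, with $L_{ij}=0$ whenever $S_{ji}=0$, such that the iteration $\xi\leftarrow\xi+L(b-S\xi)$ reaches $S^{-1}b$ within $n$ steps, for every $b$ and every starting point.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:static} does not use that a row involves at most two agents. Apply it with $d=1$, $A=C=I$ and $G=S$ to make $I-LS$ nilpotent.
\end{proof}

\subsection{General time-invariant networks}

\begin{theorem}[One auxiliary scalar suffices]\label{thm:aux}
Let the network be time-invariant, with $(H,A)$ observable and a connected communication graph. For every monic polynomial $\chi^*$ of degree $n+N$, the constants in \eqref{eq:aux} can be chosen so that the dynamics of $(\tilde x,\zeta)$ have characteristic polynomial $\chi^*$.
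\end{theorem}

A disconnected network can be treated component by component. We need two lemmas, which are proved in the Appendix.

\begin{lemma}[Reduction to one output]\label{lem:one}
If $(H,A)$ is observable, there are an admissible $L$ and a vector $c$ such that $(c^\top H,A-LH)$ is observable.
\end{lemma}

\begin{lemma}[Nilpotent matrix on a tree]\label{lem:tree}
For a tree on $N$ vertices, let $\mathcal T$ be the space of matrices supported on the diagonal and the edges. There is a nilpotent $T_0\in\mathcal T$ such that $\adj(-T_0)$ has no zero entry and the derivative at $T_0$ of $T\mapsto\det(sI-T)$ maps $\mathcal T$ onto the polynomials of degree less than $N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:aux}]
Take $L$ and $c$ from Lemma~\ref{lem:one}, and put $M=A-LH$ and $a(s)=\det(sI-M)$. Assign each row to one agent that it involves, so that $c^\top H=\sum_i\bar c_i^\top H_{[i]}$. Take $T_0$ from Lemma~\ref{lem:tree} for a spanning tree, and write $\adj(-T_0)=zw^\top$. Neither $z$ nor $w$ has a zero entry.

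For $p$ monic of degree $N$ and $\bar b=\col(\bar b_i)\in\R^n$, consider
\begin{equation}\label{eq:limit}
(p,\bar b)\mapsto a(s)p(s)+c^\top H\adj(sI-M)\bar b .
\end{equation}
By observability, the second term ranges bijectively over the polynomials of degree less than $n$. By Euclidean division, \eqref{eq:limit} is an affine bijection onto the monic polynomials of degree $n+N$. Let $(p^*,\bar b^*)$ be the preimage of $\chi^*$.

For $(t,p)$ near $(0,p^*)$, Lemma~\ref{lem:tree} and the implicit function theorem give a smooth $\hat T(t,p)\in\mathcal T$ with
\[
\det(sI-\hat T)=t^Np(s/t).
\]
We choose $\hat T$ as a function of the right-hand side, so that $\hat T(0,p)=T_0$. For $t\ne0$, set
\[
T=\hat T/t,\qquad c_i=\bar c_i/w_i,\qquad b_i=t^{N-1}\bar b_i/z_i,
\]
and define the $N\times N$ matrix
\[
X(s)=\col(c_i^\top H_{[i]})\,(sI-M)^{-1}\blkdiag(\bar b_i/z_i).
\]
Taking a Schur complement, the characteristic polynomial $\chi$ of the error dynamics satisfies
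\begin{align*}
\chi(s)/a(s)&=t^{-N}\det\big(tsI-\hat T+t^NX(s)\big)\\
&=p(s)+\tr\big(\adj(tsI-\hat T)X(s)\big)+t^NR,
\end{align*}
where $R$ is polynomial in $t$, $s$, $\hat T$ and $X(s)$.

Evaluating at $n+N$ fixed real points that are not roots of $a$ shows that the coefficients of $\chi$ extend smoothly to $t=0$. There the trace equals $w^\top X(s)z=c^\top H(sI-M)^{-1}\bar b$, so $\chi$ is given by \eqref{eq:limit}. The implicit function theorem yields $(p,\bar b)$ with $\chi=\chi^*$ for small $t\ne0$.
\end{proof}

\subsection{Time-varying networks and switching graphs}

\begin{theorem}[Finite-time convergence]\label{thm:ltv}
Under Assumptions~\ref{as:bound} and~\ref{as:obs}, Algorithm~1 produces admissible gains with $\|L_{i,k}\|\le\bar a/\theta$, and the transition matrix of \eqref{eq:err} vanishes over every interval of $2\tau$ samples. In particular, \eqref{eq:err} is UGES, and bounded process and measurement disturbances give bounded errors.

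Conversely, let Assumption~\ref{as:bound} hold and let the $A_k$ have uniformly bounded inverses. If some bounded gain makes the transition matrix vanish over all intervals of a fixed length, then Assumption~\ref{as:obs} holds.
\end{theorem}

\begin{proof}
Consider one period between resets. During it, $U_k$ is the transition matrix of \eqref{eq:err} from the last reset.

\emph{Step 1: levels do not decrease, and a pivot increases the level.}
The gain of agent $i$ uses only rows whose agents all have level at least $\ell_{i,k}$. These rows annihilate the columns of $U_k$ with index below $\ell_{i,k}$. Hence those columns of $U_{i,k+1}$ remain zero. If the agent pivots, then $v_i^\top H_{[i],k}\xi=\|v_i\|^2$, and column $\ell_{i,k}$ becomes $A_{i,k}\xi_i-A_{i,k}\xi_i=0$.

\emph{Step 2: if $U_k\ne0$, some level increases within $K+1$ steps.}
Suppose that no level changes in the steps $t=k,\dots,k+K$. Then no agent pivots, so all gains are zero. Let $\ell\le n$ be the smallest level and let $\xi(t)$ be column $\ell$ of $U_t$. Then $\xi(k)\ne0$ and $\xi(t)=\Phi(t,k)\xi(k)$.

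The agents with $\xi_i(t)\ne0$ are exactly those of level $\ell$. For them, no entry is set to zero in step 3 of the algorithm. Since they do not pivot,
\[
\|H_{[i],t}\xi(t)\|<\theta\|\xi_i(t)\| .
\]
Every nonzero entry of $H_t\xi(t)$ comes from a row involving one of these agents. Summing over them and over $t$ gives
\[
\sum_{t=k}^{k+K}\|H_t\xi(t)\|^2<\theta^2(K+1)\bar a^{2K}\|\xi(k)\|^2=\alpha\|\xi(k)\|^2,
\]
which contradicts Assumption~\ref{as:obs}.

\emph{Step 3: conclusion.}
The sum of the levels can increase at most $Nn$ times. By \eqref{eq:const}, $U_k$ is therefore zero at the end of the period. Every interval of $2\tau$ samples contains a full period. The pivot test gives $\|L_{i,k}\|\le\bar a/\theta$, so the matrices $A_k-L_kH_k$ are uniformly bounded. This proves UGES. Since a disturbance affects the error for at most $2\tau$ samples, bounded disturbances give bounded errors.

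For the converse, let $\tau'$ be the interval length. Run the plant with zero input and start the observer from $\hat x_k=0$. Then $x_{k+\tau'}=\hat x_{k+\tau'}$ is a uniformly bounded linear function of $y_k,\dots,y_{k+\tau'-1}$. Because the inverses are bounded, so is $x_k$. This is Assumption~\ref{as:obs}.
\end{proof}

\subsection{A limit on the transient}

The bound on the gains in Theorem~\ref{thm:ltv} does not depend on $N$. No such uniform bound is possible for the transient, even for well-conditioned networks.

\begin{proposition}[Unavoidable peaking]\label{prop:peak}
Consider $N\ge2$ scalar agents $x_{i,k+1}=ax_{i,k}$, $a>2$, with relative measurements $x_i-x_{i+1}/2$ for $i<N$ and the local measurement $x_N$. Assumptions~\ref{as:bound} and~\ref{as:obs} hold with $\bar a=a$, $\bar h=3/2$, $K=0$ and $\alpha=1/4$. For every deterministic observer that uses one exchange per sample and is initialized independently of $x_0$, some $x_0$ with $\|x_0\|\le2$ gives
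\[
|\tilde x_{1,N-2}|\ge\tfrac12(a/2)^{N-2}.
\]
\end{proposition}

\begin{proof}
The constants follow from $\|H-I\|\le1/2$. For the two initial states $x_{i,0}=\pm2^{i-N}$, all relative measurements vanish. As in \eqref{eq:obs}, the estimate $\hat x_{1,N-2}$ is formed after $N-2$ exchanges, so it cannot depend on the local measurement of agent $N$. It is thus the same in both cases, whereas $x_{1,N-2}=\pm\frac12(a/2)^{N-2}$.
\end{proof}

\begin{remark}[On the role of time-scale separation]
Additional communication rounds are unnecessary for stability, but they can be necessary for bounds that are uniform in $N$. Theorems~\ref{thm:static} and~\ref{thm:aux} are existence results. Their gains are designed offline from the full model, and the proofs bound neither their size nor their sensitivity to noise and model errors. Algorithm~1 needs no advance knowledge of the matrices beyond the constants \eqref{eq:const}. Its analysis assumes exact arithmetic, and its memory per agent grows linearly with $N$, unlike that of \cite{decarli}.
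\end{remark}

\section{Example}

Take three scalar agents $x_{i,k+1}=ax_{i,k}$ on a ring, with
\[
H=\begin{bmatrix}1&-1&0\\0&1&-1\\1&0&1\end{bmatrix},\qquad
L=a\begin{bmatrix}2&0&0\\ \frac12&1&0\\0&-\frac14&\frac14\end{bmatrix}.
\]
There is no local measurement, and no two measurements determine the state of any agent. Sequential localization is therefore impossible. The gain $L$ is admissible, and $A-LH=aZ$ with
\[
Z=\begin{bmatrix}-1&2&0\\-\frac12&\frac12&1\\-\frac14&\frac14&\frac12\end{bmatrix},\quad
Z^2=\begin{bmatrix}0&-1&2\\0&-\frac12&1\\0&-\frac14&\frac12\end{bmatrix},
\]
and $Z^3=0$. Each agent keeps a single state variable, and its estimate is exact after three samples for every value of $a$.

\section{Conclusions}

For decoupled linear agents with bidirectional links, boundedness and uniform observability guarantee a stable observer with one exchange per sample, whatever the instability. A constant sparse gain suffices for time-invariant networks in which one sample determines the sensed outputs. One auxiliary scalar per agent covers the other time-invariant networks, and a sparse gain computed online covers time variation and switching.

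It remains open whether the auxiliary scalar can always be removed, and whether the time-varying gain can be computed with memory independent of $N$. The best noise performance attainable with these architectures is also unknown.

\appendices
\section{Proof of Lemma~\ref{lem:one}}

We first show that no $\lambda\in\mathbb C$ is a root of $\chi(s,L)=\det(sI-A+LH)$ for all complex admissible $L$. The matrix $Z=\lambda I-A$ is block diagonal. Choose block-diagonal $Q$ and $Q'$ whose columns are bases of $\ker Z$ and of a complement of the range of $Z$, respectively. Then $L=Q'Q^*H^\top$ is admissible, where $Q^*$ is the conjugate transpose and $L=0$ if $Z$ is invertible.

If $(Z+LH)x=0$, then $Zx=0$ and $Q^*H^\top Hx=0$. The first equation puts $x$ in the range of $Q$, so the second gives $Hx=0$. By observability, $x=0$. Hence $\chi(\lambda,L)\ne0$.

Regard $\chi$ as a polynomial in $s$ and the free entries of $L$. By the above, it has no nonconstant factor that depends on $s$ alone. It has degree at most one in each entry of $L$, since each entry multiplies a matrix of rank one. A repeated factor would therefore depend on $s$ alone, so $\chi$ is squarefree. As $\chi$ is monic in $s$, its discriminant in $s$ is a nonzero real polynomial in $L$.

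Consequently, some real admissible $L$ gives $A-LH$ distinct eigenvalues. The pair $(H,A-LH)$ is observable, so $Hx\ne0$ for each of the $n$ eigendirections $x$. A generic real $c$ satisfies $c^\top Hx\ne0$ for all of them. \hfill$\square$

\section{Proof of Lemma~\ref{lem:tree}}

For $N=1$, take $T_0=0$. Suppose $T_0$ has been constructed for a tree on $N$ vertices, and attach a leaf at vertex $j$. With $e_j$ the $j$-th unit vector, consider
\[
T'=\begin{bmatrix}T&e_j\\ \varepsilon e_j^\top&t\end{bmatrix}.
\]
Its characteristic polynomial is $(s-t)p(s)-\varepsilon q(s)$, where $p=\det(sI-T)$ and $q=e_j^\top\adj(sI-T)e_j$.

At $(T,\varepsilon,t)=(T_0,0,0)$ we have $q(0)\ne0$. The derivative $s\,\delta p-q\,\delta\varepsilon$ with respect to $(T,\varepsilon)$ is therefore surjective. For small $t$, there are thus $(T,\varepsilon)$ near $(T_0,0)$ with
\[
(s-t)p(s)-\varepsilon q(s)=s^{N+1},
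\]
and the derivative remains surjective. Fix a small $t\ne0$. Setting $s=t$ gives $\varepsilon\ne0$, and setting $s=0$ then gives $p(0)\ne0$.

The last column of $\adj(-T')$ is $\col(\adj(-T)e_j,\,p(0))$, and its last row is $[\,\varepsilon e_j^\top\adj(-T)\ \ p(0)\,]$. Neither has a zero entry. Since $T'$ is singular, $\adj(-T')$ has rank one, so it has no zero entry at all. \hfill$\square$

\end{document}
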